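# Distributed Convex Optimization Without Weight Balance or Uniform Connectivity: Distinct Seeds and Ten Extra States Suffice

Claude

*Autonomous unpublished manuscript*

***Abstract*—Index-free proportional-integral (PI) distributed optimization spares each agent from keeping records on the others, but it relies on a sum that the network conserves. This paper shows that neither such a sum nor uniform connectivity is needed. One time-invariant, locally Lipschitz law, with ten scalar states per agent besides the estimate, drives the agents to agreement and to the optimal set. It does so on every time-varying digraph in which each group of agents listens to the remaining agents with infinite total weight. The graph may be unbalanced, out-degrees and network size are unknown, and delays may be unbounded provided old messages eventually disappear. The costs must be convex with locally Lipschitz gradients, their sum must have a nonempty bounded set of minimizers, and the agents must hold distinct real seeds. Distinctness cannot be dropped. For unweighted graphs with a dwell time, neither can the connectivity condition. The gradient gain tends to zero, and no rate is claimed.**

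## I. Introduction

Mobile agents have little control over who hears them. Links may work in one direction only, messages may arrive late, and a team may be split for periods that cannot be predicted. Droge and Egerstedt [1] asked for a distributed optimization law that tolerates a changing network and is *index-free*, so that no agent has to remember what each other agent has contributed. This paper determines how little must be assumed of the network for such a law to exist.

Exact methods can be grouped by how they give all costs equal weight. The first group uses undirected or weight-balanced graphs, on which consensus conserves the sum of the states. It contains the subgradient method [2] and the PI laws [1], [3], [4]. These assume connectivity at all times or over windows of bounded length. The bound is removed in [5], [6] for undirected graphs when every local cost is strictly or strongly convex. The second group restores conservation through push-sum [7], [8], which requires each sender to know its out-degree. The third group needs neither balance nor out-degrees, and stores instead a vector with one entry per agent. Fixed graphs are treated in this way in [9]. Uniformly connected time-varying graphs were treated recently in [10], which is the closest earlier work.

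The contribution of this paper is a law that needs no balance, no out-degrees, no bound on disconnection times or delays, and no memory whose dimension grows with the network (Theorem 3). It applies to convex costs with locally Lipschitz gradients and a nonempty bounded optimal set. It asks only that information keep crossing every cut in both directions, a condition under which even linear consensus can fail [11]. To our knowledge, the result is new already for averaging.

The price is that agents must start from distinct real numbers, which random draws supply with probability one. These seeds are a form of identity, although no message is sorted or stored by sender. Some such asymmetry is unavoidable, as was shown for anonymous broadcast networks in [12]. Unlike [8]–[10], we obtain no convergence rate.

The design borrows cyclic gradient steps from incremental methods [13], the division of a circle by seeds from consistent hashing [14], and deference to the later time stamp from logical clocks [15]. Two ingredients are new. The first is a continuous law of fixed dimension by which each agent finds the next seed on the circle, even though no agent can tell whether it has heard from everyone. The second is a budget argument that makes an unbalanced network behave as though it conserved a sum.

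Section II gives the model and shows why its assumptions are needed. Sections III and IV develop the two ingredients and prove convergence. Section V applies the result to formation control, and Section VI concludes.

## II. Background

This section states the problem, introduces the network model together with two lemmas, and explains why PI dynamics do not suffice.

### A. Problem Formulation

There are $N\ge2$ agents. Agent $i$ knows a cost $f_i:\mathbb R^n\to\mathbb R$ and maintains an estimate $x_i$ of a minimizer of $F=\sum_i f_i$.

**Assumption 1.** *Each $f_i$ is convex with locally Lipschitz gradient, and $X^*=\arg\min F$ is nonempty and bounded.*

This follows from Assumptions 1 and 2 of [1]. Individual costs may be linear or zero, and no growth condition is imposed.

**Assumption 2.** *Agent $i$ holds a constant seed $r_i\in(0,1)$, and the seeds are distinct.*

For the analysis only, number the agents so that $r_1<\dots<r_N$, and put $r_{N+1}=1+r_1$. The *gaps* $\Delta_i=r_{i+1}-r_i$ lie in $(0,1)$ and sum to one. Let $\Delta=\min_i\Delta_i$. The agents know neither this numbering, nor the gaps, nor $N$.

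### B. Graph-based Model for Directed Networks

At time $t$, agent $i$ listens to agent $j$ with a measurable, locally bounded weight $a_{ij}(t)\ge0$. It receives the state that agent $j$ had at a time $\tau_{ij}(t)\in[0,t]$, where $\tau_{ij}$ is measurable. In an equation for agent $i$, we write $\hat p_j=p_j(\tau_{ij}(t))$.

**Assumption 3.** *Each $\tau_{ij}(t)\to\infty$, and every nonempty proper set $S$ of agents satisfies*
$$\int_0^\infty\sum_{i\in S,\ j\notin S}a_{ij}(t)\,dt=\infty. \tag{1}$$

The condition on delays is that of total asynchronism [16].

Let $\sigma(u)=\min\{1,\max\{0,u\}\}$, and note that $\sigma(u)\ge\sigma(u)^2$ and $u\sigma(u)\ge\sigma(u)^2$. All states are locally absolutely continuous, and differential relations hold almost everywhere.

**Lemma 1.** *Let $p_1,\dots,p_N\le B$ on $[s_0,s]$. Say that agent $i$ holds a record at time $t$ if $p_i(t)>B$ and $p_i(t)\ge p_j(t')$ for all $j$ and all $t'\in[s_0,t]$. If $b\ge0$ is integrable on $[s,s_1]$ and every record holder there satisfies $\dot p_i\le b$, then $p_i(t)\le B+\int_s^tb$ on $[s,s_1]$.*

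*Proof:* Let $R(t)$ be the maximum of $B$ and all $p_j(t')$ with $t'\in[s_0,t]$. It is absolutely continuous and nondecreasing. At almost every time with $\dot R>0$, some agent $i$ holds a record and $\dot R=\dot p_i\le b$. ■

**Lemma 2.** *Let Assumption 3 hold. Suppose that the $p_i$ are bounded above and*
$$\dot p_i\ge\sum_ja_{ij}\,\sigma\big(\hat p_j-p_i+o(1)\big)^2+v_i-\eta_i,$$
*where $v_i\ge0$ and $\eta_i$ is integrable on $[0,\infty)$. Then the $p_i$ have a common limit and $\int_0^\infty v_i<\infty$.*

*Proof:* The function $p_i+\int_0^t\eta_i$ is nondecreasing and bounded above. Hence $p_i$ converges, and the nonnegative terms on the right are integrable. If the limits differ, let $S$ contain the agents whose limit is not the largest. For $i\in S$ and $j\notin S$, the factor multiplying $a_{ij}$ has a positive limit. This contradicts (1). ■

### C. PI Dynamics and the Need for the Assumptions

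Without delays, the index-free law of [1] reads
$$\dot x_i=-k_G\nabla f_i(x_i)-k_P\sum_ja_{ij}(x_i-x_j)-\nu_i,\qquad \dot\nu_i=k_I\sum_ja_{ij}(x_i-x_j). \tag{2}$$
Its consensus equilibria are optimal when $\sum_i\nu_i=0$, an identity that unbalanced weights do not preserve. (The argument for (2) in [1] takes the Laplacian outside a time integral, which is justified only for a fixed graph. No result of [1] is used below.)

Under Assumption 3 the proportional term is also inadequate, as an example in the manner of [11] shows. Run linear consensus on three agents from the values $0,\frac12,1$, with one unit-weight link active at a time. In cycle $k\ge1$, agent 2 listens to agent 1 for time $k+1$, and then agent 1 listens to agent 2 for time one. The same is then done with agent 3 in place of agent 1. Condition (1) holds, yet agents 1 and 3 each move by at most $\sum_ke^{-k-1}<\frac14$.

Two further obstructions apply to all algorithms. The first is an instance of the argument in [12].

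**Proposition 1.** *Consider a deterministic algorithm in which an agent has access only to its seed, initial state, cost and received signals.*

*(a) If two seeds may coincide, the algorithm fails on some instance satisfying Assumptions 1 and 3.*

*(b) Suppose that, on any convex $C^2$ costs, the algorithm evaluates the costs and their derivatives only in a bounded set during a bounded time. Take a network with weights in $\{0,1\}$ whose links, once active, remain active for at least a fixed time. If (1) fails, the algorithm fails on this network for some costs satisfying Assumption 1.*

*Proof:* Take $n=1$.

(a) Let agents $A$ and $B$, with costs $x^2$ and $(x-1)^2$, listen to each other without delay. In a second network, replace $B$ by two identical copies. Both listen to $A$, and $A$ listens to them in alternate unit intervals. Corresponding agents receive the same signals in the two networks, but the minimizers are $1/2$ and $2/3$.

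(b) Some set $S$ hears nothing from outside after a time $T$. Give one agent outside $S$ the cost $e^{-x}$, and give all others the cost zero. Up to time $T$, all evaluations lie strictly below some $L$. Replace $e^{-x}$ by $e^{-x}+c\max\{0,x-L\}^3$. The choices $c=1$ and $c=2$ satisfy Assumption 1 and have different minimizers, but the agents in $S$ behave identically under both. ■

## III. Index-free Division of the Circle

The aim of this section is for agent $i$ to learn $\Delta_i$. A relay cannot store the seeds that it has heard, so the network must handle the agents' questions one at a time without neglecting any of them forever. We build two tools for this and then combine them.

### A. Tracking the Slowest Counter

Let $\mathcal M_i(p)=\sum_ja_{ij}\sigma(\hat p_j-p_i)$. Suppose that agent $i$ has a nondecreasing counter $\kappa_i$ with $\kappa_i(0)=1$. Starting from $\nu_i(0)=\mu_i(0)=1$, let
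$$\dot\nu_i=\mathcal M_i(\nu-1/\kappa),\qquad \dot\mu_i=\mathcal M_i(\mu)+\sigma(\nu_i-\mu_i),\qquad z_i=\frac1{1/\kappa_i+\sigma(\mu_i-\nu_i)}. \tag{3}$$
Thus $\frac12\le z_i\le\kappa_i$. The scalar $\nu_i$ is a one-sided version of the aggregate integrator in (2).

**Lemma 3.** *Let Assumption 3 hold, and suppose that $\kappa^*=\min_j\lim_{t\to\infty}\kappa_j(t)$ is finite. Then every $z_i$ has bounded variation and tends to $\kappa^*$.*

*Proof:* The functions $p_i=\nu_i-1/\kappa_i$ start at zero and satisfy $\dot p_i=\mathcal M_i(p)+\dot\kappa_i/\kappa_i^2$. Lemma 1 gives $p_i\le N$, and Lemma 2 gives a common limit $p^*$. Hence $\nu_i$ increases to $p^*+\lim1/\kappa_i$. The largest of these limits is $p^*+1/\kappa^*$.

By Lemma 1 the $\mu_i$ never exceed this number. By Lemma 2 they have a common limit that is at least $\lim\nu_j$ for every $j$. Therefore
$$\mu_i-\nu_i\to1/\kappa^*-\lim1/\kappa_i\in[0,1],$$
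and $z_i\to\kappa^*$. The denominator in (3) is bounded away from zero and is a Lipschitz function of bounded monotone signals. This gives bounded variation. ■

### B. Selection of Messages

Messages will be monic quadratic polynomials, each stored as two coefficients. Agent $i$ holds a polynomial $R_i$ and prefers polynomials that are smaller at a point $y_i(t)$. It also offers a polynomial $R_i^0$ of its own at a rate $\beta_i(t)\in[0,1]$. The dynamics are $\dot R_i=\mathcal S_i(R;y_i,R_i^0,\beta_i)$, where
$$\mathcal S_i=\sum_ja_{ij}\,\sigma\big(R_i(y_i)-\hat R_j(y_i)\big)(\hat R_j-R_i)+\beta_i\,\sigma\big(R_i(y_i)-R_i^0(y_i)\big)(R_i^0-R_i). \tag{4}$$
Lemma 1, applied to linear functionals, shows that $R_i$ stays in the closed convex hull of the initial polynomials and the offers made so far.

**Lemma 4.** *Let Assumption 3 hold. Suppose that the offers have bounded coefficients, and that the $y_i$ have bounded variation and a common limit. Then the values $R_i(y_i)$ have a common limit $R^*$. Moreover, $R^*\le\lim R_j^0(y_j)$ whenever this limit exists and $\liminf\beta_j>0$.*

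*Proof:* Put $p_i=-R_i(y_i)$. The coefficients are bounded, so $R_i(y_i)-\hat R_j(y_i)=\hat p_j-p_i+o(1)$. Apply Lemma 2 with $\eta_i=R_i'(y_i)\dot y_i$ and $v_i=\beta_i\sigma(R_i(y_i)-R_i^0(y_i))^2$. The last claim follows from the integrability of $v_j$. ■

### C. Convergence to the Gaps

Agent $i$ keeps an estimate $\rho_i$ of the smallest seed, and an estimate $m_i$ of the midpoint between its own seed and the next. Its estimate of $\Delta_i$ is
$$\delta_i=\min\{2(m_i-r_i),\ 1+\rho_i-r_i\}.$$
For $\phi>0$, with $\{\cdot\}$ denoting the fractional part, define
$$\ell_i(\phi)=\min\{1,\ \delta_i+1/\phi\},\qquad \Gamma_i(\phi)=\{\phi-r_i\}\,\sigma\big(\ell_i(\phi)-\{\phi-r_i\}\big). \tag{5}$$
Since $\ell_i\le1$, the function $\Gamma_i$ is locally Lipschitz. It is positive exactly when $\phi$ lies, modulo one, in the *arc* $(r_i,r_i+\ell_i)$.

Put
$$Y(z)=\sin^2\sqrt z,\qquad P_i^0(y)=(y-r_i)^2,\qquad Q_i^0(z)=(z-z_i)^2+P_i(Y(z_i)).$$
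Together with (3), the agents run
$$\begin{aligned}
\dot\rho_i&=-\mathcal M_i(-\rho),\\
\dot P_i&=\mathcal S_i\big(P;\,Y(z_i),\,P_i^0,\,1\big),\\
\dot m_i&=-\sigma\big(P_i^0(m_i)-P_i(m_i)\big),\\
\dot Q_i&=\mathcal S_i\big(Q;\,z_i,\,Q_i^0,\,\Gamma_i(\sqrt{z_i})\big),\\
\dot\kappa_i&=\sigma\big(P_i^0(Y(\kappa_i))+1/\kappa_i-Q_i(\kappa_i)\big).
\end{aligned} \tag{6}$$
Initially $\rho_i=r_i$, $P_i=P_i^0$, $m_i=2$ and $Q_i(z)=z^2$.

A counter value $z$ can be read as a question to an agent whose arc contains $\sqrt z$: how close to $Y(z)$ is the seed that you have heard of? The polynomials $P_i$ carry evidence of seeds, and the $Q_i$ carry answers. An agent advances its counter only when the answer is nearly as good as its own seed. If an overlooked agent stops its counter, Lemma 3 turns the whole network to its question.

The estimates never become too small. Indeed, $\rho_i\ge r_1$, and $P_i$ is a convex combination of the $P_j^0$. Hence $\dot m_i=0$ whenever $r_i$ is a seed nearest to $m_i$. It follows that $m_N\equiv2$ and that $m_i\ge(r_i+r_{i+1})/2$ for $i<N$. Thus $\delta_i$ is nonincreasing and $\delta_i\ge\Delta_i$.

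Every $\phi^*>0$ satisfies $0<\{\phi^*-r_o\}\le\Delta_o$ for some agent $o$. By (5), for this agent,
$$\phi(t)\to\phi^*\quad\Longrightarrow\quad\liminf_{t\to\infty}\Gamma_o(\phi(t))>0. \tag{7}$$

Picard iteration gives a unique local solution of (3) and (6). The scalar states have locally bounded rates, the counters stay at least one, and the polynomials stay in the convex hulls described above. The solution therefore exists for all time.

**Theorem 1.** *Given that Assumptions 2 and 3 hold, the dynamics (3) and (6) give $\delta_i(t)\to\Delta_i$ for every $i$.*

*Proof:* We first show that every counter tends to infinity. Otherwise $\kappa^*<\infty$ and Lemma 3 applies. By Lemma 4, the values $P_i(Y(z_i))$ have a common limit $P^*$, and
$$P^*\le P_j^0(Y(\kappa^*))\quad\text{for all }j.$$
The offers $Q_i^0$ are bounded and satisfy $Q_i^0(z_i)\to P^*$. By (7), the rate of some agent's offer is eventually bounded away from zero. Lemma 4 then gives $Q_i(z_i)\to Q^*\le P^*$ for all $i$. If $\kappa_j\to\kappa^*$, then $Q_j(\kappa_j)\to Q^*$ as well. Hence $\liminf\dot\kappa_j\ge1/\kappa^*$, which is a contradiction.

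Next, Lemma 2 gives $\rho_j\to r_1$ for all $j$, and so $\delta_N\to\Delta_N$. Suppose that the theorem fails, and let $i<N$ be the smallest index with $\lim\delta_i>\Delta_i$. We will find a value that $\kappa_{i+1}$ cannot reach.

By the choice of $i$, there is $c_0>0$ such that, at all times,
$$P_i^0(m_i)-P_{i+1}^0(m_i)=\Delta_i(2m_i-r_i-r_{i+1})\ge c_0.$$
Writing $P_i=\sum_j\lambda_jP_j^0$ as a convex combination gives
$$P_i(r_{i+1})\ge(1-\lambda_{i+1})\Delta^2,\qquad P_i(m_i)\le P_{i+1}^0(m_i)+4(1-\lambda_{i+1}).$$
Consequently, for a sufficiently small $c\in(0,1)$, we have $\dot m_i\le-c$ on the set of times
$$E=\{t:\ P_i(r_{i+1})\le2c\}.$$
Since $m_i$ is nonincreasing and bounded below, $E$ has finite measure. Choose $T$ such that $E\cap[T,\infty)$ has measure at most $\frac12$ and, for $t\ge T$,
$$\delta_j\le\Delta_j+\Delta/8\quad(j<i),\qquad \rho_j\le r_1+\Delta/8\quad(\text{all }j). \tag{8}$$

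Let $z^\circ=(k+r_i+\Delta_i/2)^2$ with $k$ an integer. Because $\pi$ is irrational, $k$ can tend to infinity along a sequence for which $Y(z^\circ)\to r_{i+1}$. Take $k$ large in this sequence. Then $Q_j(z^\circ)\ge1$ on $[0,T]$ for all $j$. At a time $t\ge T$, the offer of agent $j$ falls into one of three cases.

- If $|z_j-z^\circ|\ge1$, then $Q_j^0(z^\circ)\ge1$.
- If $|z_j-z^\circ|<1$ and $j\ne i$, the offer has rate zero. Indeed, $|\sqrt{z_j}-\sqrt{z^\circ}|\le1/k$, so $\sqrt{z_j}-k\in[r_i+\Delta/4,\ r_{i+1}-\Delta/4]$. Thus $\{\sqrt{z_j}-r_j\}$ is at least $\Delta_j+\Delta/4$ if $j<i$, and at least $1+r_1-r_j+\Delta/4$ if $j>i$. By (8), it is at least $\ell_j(\sqrt{z_j})$ in both cases.
- If $|z_j-z^\circ|<1$ and $j=i$, then for $t\notin E$,
$$Q_i^0(z^\circ)\ge P_i(Y(z_i))\ge P_i(r_{i+1})-2|Y(z_i)-r_{i+1}|\ge c.$$
For $t\in E$ we still have $Q_i^0(z^\circ)\ge0$.

Apply Lemma 1 to $p_j=c-Q_j(z^\circ)$, with $[s_0,s]=[0,T]$, $B=0$ and $b=c\mathbf 1_E$. It gives $Q_j(z^\circ)\ge c/2$ for all agents at all times. For large $k$ we also have $P_{i+1}^0(Y(z^\circ))+1/z^\circ<c/2$. Hence $z^\circ$ is a constant solution of the scalar equation for $\kappa_{i+1}$ in (6). That equation is locally Lipschitz, so $\kappa_{i+1}<z^\circ$ forever. This contradicts the first part of the proof. ■

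## IV. Distributed Optimization for Directed Switching Topologies

Each estimate is now paired with a stamp $\theta_i$, where $\theta_i(0)=1$. An agent follows only those neighbors that have a later stamp. It advances the stamp, and descends its own cost, only within its own arc. With
$$w_{ij}=a_{ij}\,\sigma(\hat\theta_j-\theta_i),\qquad\gamma_i=\Gamma_i(\theta_i),\qquad g_i=\frac{\nabla f_i(x_i)}{\max\{1,\ \theta_i^{-1/2}\|\nabla f_i(x_i)\|\}},$$
the dynamics are
$$\dot\theta_i=\sum_jw_{ij}(\hat\theta_j-\theta_i)+\gamma_i, \tag{9}$$
$$\dot x_i=\sum_jw_{ij}(\hat x_j-x_i)-\frac{\gamma_i}{\ell_i(\theta_i)\,\theta_i^{3/4}}\,g_i. \tag{10}$$

The complete law consists of (3), (6), (9) and (10). Besides $x_i$, it has ten scalar states: $\nu_i,\mu_i,\rho_i,m_i,\kappa_i,\theta_i$ and the four coefficients of $P_i$ and $Q_i$. It has no parameter to tune, and it applies the same function to every received message before summing. Since $\gamma_i\le1$, $\ell_i\ge\Delta$ and $\|g_i\|\le\theta_i^{1/2}$, Lemma 1 rules out finite escape.

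### A. Recovering a Conserved Sum

On an unbalanced network, a step taken by one agent may simply be overwritten. By Theorem 1, however, the arcs have total length close to one, which is only just enough to move the stamp around the circle. Almost none of the agents' progress can therefore be lost. The next theorem makes this precise.

Let $\Theta=\max_i\theta_i$, let $T_k$ be the first time at which $\Theta=k$, and let $W_k=[T_{k-1},T_k]$. For a given $k$, write $G(t)=\int_{T_k}^t\sum_j\gamma_j$.

**Theorem 2.** *Given that Assumptions 2 and 3 hold, every $\theta_i$ tends to infinity, and eventually $\Theta-\theta_i\le1$. Fix an integer $K\ge2$. For all sufficiently large $k$, all $i$ and all $t\in W_{k+K}$,*
$$K-1\le G(t)\le K+2,\qquad\Big|\int_{T_k}^t\gamma_i-K\Delta_i\Big|\le2. \tag{11}$$
*Suppose in addition that, on $[T_k,T_{k+K}]$, scalar functions $p_1,\dots,p_N$ satisfy*
$$\dot p_i\le\sum_jw_{ij}(\hat p_j-p_i)+\gamma_ih_i,\qquad|h_i|\le H. \tag{12}$$
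*Let $\Omega$ be the difference between their largest and smallest values on $[T_{k-1},T_{k+K}]$. Then, for $t\in W_{k+K}$,*
$$p_i(t)\le\max_{j,\ s\in W_k}p_j(s)+\int_{T_k}^t\sum_j\gamma_jh_j+4H, \tag{13}$$
$$p_i(t)\le\frac1{G(t)}\int_{T_k}^t\sum_j\gamma_jp_j+\frac{4\Omega}{G(t)}+HG(t). \tag{14}$$

*Proof:* The stamps are nondecreasing. If $\Theta$ were bounded, Lemma 2 would give a common limit and make every $\gamma_i$ integrable, contrary to (7). So $\Theta\to\infty$. If some stamps were bounded, (1) applied to the set of those agents would make one of them diverge. Hence every $\theta_i\to\infty$, and Theorem 1 gives $\ell_i(\theta_i)\to\Delta_i$.

An agent whose stamp equals $\Theta$ has $w_{ij}=0$ for all $j$. Thus, almost everywhere, $\dot\Theta=\gamma_j$ for some $j$ with $\theta_j=\Theta$. At late times, only the arc of agent $i$ meets $r_i+[\Delta_i/2,\Delta_i]$ modulo one. Consequently $\Theta$ cannot pass a point of $r_i+\Delta_i/2+\mathbb Z$ unless $\theta_i$ has also passed it. This proves that eventually $\Theta-\theta_i\le1$.

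For large $k$, it follows that
$$t\ge T_k,\ \ w_{ij}(t)>0\quad\Longrightarrow\quad\hat\theta_j>k-1\quad\Longrightarrow\quad\tau_{ij}(t)>T_{k-1}.$$
We may therefore use Lemma 1 below with $[s_0,s]=W_k$.

On $[T_k,T_{k+K}]$, we have $\theta_i\in[k-1,k+K]$. Also $\gamma_i\le\dot\theta_i$, and $\gamma_i$ vanishes outside the arc of agent $i$. Hence
$$\int_{T_k}^t\gamma_i\le(K+1)\Delta_i+o(1)\qquad(k\to\infty). \tag{15}$$
In the other direction, $G(t)\ge\Theta(t)-k\ge K-1$ for $t\in W_{k+K}$. Subtracting (15) for all other agents gives $\int_{T_k}^t\gamma_i\ge(K+1)\Delta_i-2-o(1)$. These bounds prove (11). Since $\theta_i(t)\ge k+K-2$, we also obtain
$$G(t)-(\theta_i(t)-k)\le4\qquad(t\in W_{k+K}). \tag{16}$$

The functions $p_i+H\theta_i$ satisfy the differential inequality in (12) with the nonnegative inputs $\gamma_i(h_i+H)$. Lemma 1 gives
$$p_i(t)+H\theta_i(t)\le\max_{j,\ s\in W_k}p_j(s)+Hk+\int_{T_k}^t\sum_j\gamma_jh_j+HG(t).$$
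Now (13) follows from (16).

For (14), define $e_i=\Omega(\theta_i-k)\le0$ on $W_k$, and for $t\in[T_k,T_{k+K}]$ define
$$e_i(t)=\Omega(\theta_i(t)-k)+\int_{T_k}^t\sum_l\gamma_l(s)\big(p_i(t)-p_l(s)-\Omega\big)\,ds-HG(t)^2.$$
Differentiation gives
$$\begin{aligned}
\dot e_i&=\Omega\dot\theta_i+G\dot p_i+\sum_l\gamma_l(p_i-p_l-\Omega)-2HG\dot G\\
&\le\sum_jw_{ij}\big(\Omega(\hat\theta_j-\theta_i)+G(\hat p_j-p_i)\big)\ \le\ \sum_jw_{ij}(\hat e_j-e_i).
\end{aligned}$$
For the first inequality, the term $l=i$ cancels $\Omega\gamma_i$, the terms $l\ne i$ are nonpositive, and $G\gamma_ih_i\le HG\dot G$. For the second, note that $\hat p_j-p_l(s)-\Omega\le0$ and that $G$ is nondecreasing. Replacing $t$ by $\max\{T_k,\tau_{ij}(t)\}$ in the upper limit of the integral and in the term $-HG^2$ can therefore only increase the expression.

Lemma 1 now gives $e_i\le0$. Rearranging and using (16) proves (14). ■

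### B. Convergence to the Optimum

Inequality (14) will give agreement, and inequality (13) will give descent. Write $d(x)=\operatorname{dist}(x,X^*)$.

**Theorem 3.** *Given that Assumptions 1, 2 and 3 hold, the dynamics (3), (6), (9) and (10), with the stated initial values and arbitrary $x_i(0)$, satisfy*
$$\|x_i(t)-x_j(t)\|\to0\quad\text{and}\quad d(x_i(t))\to0$$
*for all $i,j$. In particular, if $F$ has a unique minimizer, every estimate converges to it.*

*Proof:* We establish agreement, then bound the clipped gradients, and finally show descent.

*Agreement.* Any coordinate of the estimates, and its negative, satisfies (12) with $H=O(k^{-1/4})$. Let $\omega_k$ be the range of this coordinate over all agents and all times in $W_k$. Lemma 1 and (11) give $\Omega\le\omega_k+2H(K+2)$. By (11), the weighted mean in (14) varies by at most $3\Omega/(K-1)$ over $W_{k+K}$. Applying (14) with both signs gives
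$$\omega_{k+K}\le\frac{11}{K-1}\,\omega_k+O(k^{-1/4}).$$
Taking $K=23$ shows that $\omega_k\to0$. Consecutive windows share an endpoint. Hence, for every fixed $K$, the set of all estimates held during $[T_{k-1},T_{k+K}]$ has diameter $o(1)$.

*The clipped gradients.* Let $\Pi$ be the projection onto $X^*$. For $x\notin X^*$, put $u(x)=\nabla d(x)=(x-\Pi x)/d(x)$. Convexity of $d$ gives, when $x_i\notin X^*$,
$$\frac{d}{dt}d(x_i)\le\sum_jw_{ij}\big(d(\hat x_j)-d(x_i)\big)-\frac{\gamma_i}{\ell_i(\theta_i)\theta_i^{3/4}}\langle g_i,u(x_i)\rangle. \tag{17}$$
Let $C$ denote constants that depend only on the costs. Monotonicity of $\nabla f_i$ and compactness of $X^*$ give
$$\langle\nabla f_i(x),u(x)\rangle\ge\langle\nabla f_i(\Pi x),u(x)\rangle\ge-C.$$
The bound $-C$ therefore holds for $g_i$ as well. Lemma 1 and $\gamma_j\le\dot\theta_j$ then give
$$d(x_i)=O(\Theta^{1/4})=O(\theta_i^{1/4}). \tag{18}$$

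Fix $\varepsilon>0$. On the set $\{d\ge\varepsilon\}$, define
$$\psi_i(x)=\frac{f_i(\Pi x+\varepsilon u(x))-f_i(\Pi x)}{\varepsilon}.$$
The points $\Pi x+\varepsilon u(x)$ lie in the compact set $\{d=\varepsilon\}$. Hence the $\psi_i$ are bounded and Lipschitz, and $\sum_i\psi_i\ge c$ for some $c>0$. We claim that, at all late times,
$$\langle g_i,u(x_i)\rangle\ge\psi_i(x_i)\qquad\text{whenever }d(x_i)\ge\varepsilon. \tag{19}$$

If $g_i=\nabla f_i(x_i)$, this is convexity along the ray from $\Pi x_i$ to $x_i$. Otherwise $\|\nabla f_i(x_i)\|>\theta_i^{1/2}$. Let $v$ be the unit vector along $\nabla f_i(x_i)$. The gradient inequality from $x_i$ to $\Pi x_i+v$ gives
$$\begin{aligned}
d(x_i)\langle\nabla f_i(x_i),u(x_i)\rangle&\ge\|\nabla f_i(x_i)\|+f_i(x_i)-f_i(\Pi x_i+v)\\
&\ge\|\nabla f_i(x_i)\|-C(1+d(x_i)).
\end{aligned}$$
By (18), the last expression is eventually at least $\|\nabla f_i(x_i)\|/2$. Thus $\langle g_i,u(x_i)\rangle\ge\theta_i^{1/2}/(2d(x_i))$, which tends to infinity by (18). This proves (19).

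*Descent.* Let $U_k$ be the maximum of $d(x_i(t))$ over all $i$ and all $t\in W_k$, and let $\bar x$ be an estimate that attains it. Fix $K$, and suppose that $k$ is large and $U_k\ge2\varepsilon$. By agreement, all estimates held during $[T_{k-1},T_{k+K}]$ are within $o(1)$ of $\bar x$.

By (17) and (19), the functions $p_i=d(x_i)$ satisfy (12) with
$$h_i=-\frac{\psi_i(x_i)}{\ell_i(\theta_i)\theta_i^{3/4}}=-k^{-3/4}\Big(\frac{\psi_i(\bar x)}{\Delta_i}+o(1)\Big).$$
Combining (11) and (13) gives
$$U_{k+K}\le U_k-k^{-3/4}\big(Kc-C'-o(1)\big),$$
where $C'$ depends on the gaps and the bounds on the $\psi_i$, but not on $K$ or $k$. Choose $K$ with $Kc\ge C'+2$. Then, for all large $k$,
$$U_k\ge2\varepsilon\ \Longrightarrow\ U_{k+K}\le U_k-k^{-3/4}.$$
If instead $U_k<2\varepsilon$, agreement gives $U_{k+K}\le3\varepsilon$. The series $\sum k^{-3/4}$ diverges along every residue class modulo $K$, so $\limsup U_k\le3\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. ■

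With $f_i(x)=\|x-v_i\|^2$, Theorem 3 computes the exact average of the vectors $v_i$. It does so in particular on the three-agent network of Section II-C, where linear consensus does not even reach agreement.

## V. Example: Formation Control

Consider the formation task of [1]. Robot $i$ has position $q_i\in\mathbb R^2$ and nominal position $y_i\in\mathbb R^2$, and the team must choose a translation, a rotation and a scale. Write $x=(b,\alpha,\beta)\in\mathbb R^2\times\mathbb R\times\mathbb R$, and let
$$q_i^d(x)=b+\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}y_i,\qquad f_i(x)=\|q_i(0)-q_i^d(x)\|^2.$$
In these coordinates each cost is convex. Its Hessian has rank two, so it is not strictly convex. If the $y_i$ are not all equal, the sum has a unique minimizer $x^*$. This is the placement with the least total squared displacement, with zero scale permitted.

Robots with different radio ranges form a digraph that is in general unbalanced, and a broadcasting robot does not know how many others hear it. Let each robot draw a seed, run the law of Section IV, and move by $\dot q_i=q_i^d(x_i)-q_i$. Theorem 3 holds for each network signal separately, so it also applies when the motion determines the links. Along any trajectory whose links and delays satisfy Assumption 3, we have $x_i\to x^*$ and hence $q_i\to q_i^d(x^*)$. The law does not itself enforce that assumption.

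## VI. Conclusion

We have shown that agents with distinct seeds and $n+10$ states can solve every convex problem satisfying Assumption 1 on every directed network satisfying Assumption 3. The conserved sum behind PI distributed optimization is replaced by a division of the circle that the agents learn as they run. Proposition 1 shows that equal seeds cannot be allowed. It also shows that, for unweighted graphs with a dwell time, no algorithm based on evaluating the costs can work under weaker connectivity.

The law is meant to settle solvability rather than speed. Its counters grow without bound and its gradient gain vanishes. Whether constant gains and exponential convergence can be obtained on uniformly connected unbalanced networks, by a locally Lipschitz law whose dimension is independent of $N$ and which does not use out-degrees, is not decided here.
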